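# Can Another Divergence Take PAC-Bayes to the Binomial Tail?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the question: *if the KL divergence is replaced by another divergence, how close can a PAC-Bayes bound come to the binomial tail bound?* Foong et al. (2021) showed that the generic PAC-Bayes theorem for KL stops at the Chernoff bound, and asked whether any PAC-Bayes bound relaxes to the binomial tail. We find the limit for every Rényi order $\alpha$. For each sample size, we prove a lower bound on all bounds in which the divergence and $\log(1/\delta)$ enter through their sum, however they are derived. For $\alpha=1$, it is the conjectured PAC-Bayes-kl bound. For $\alpha>1$, it is smaller, and hinge-shaped comparators attain it. It misses the binomial tail by a factor in $\delta$ that is asymptotically $c_\alpha=\Gamma(s+1)(e/s)^s$, where $s=\alpha/(\alpha-1)$. This factor is $e$ for $\alpha=\infty$, $e^2/2$ for $\alpha=2$, and unbounded for KL. Finally, we construct a bound that holds for all posteriors and all orders at once, and comes arbitrarily close to $c_\alpha$ when the risk is small.

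## 1 Introduction

On small datasets, lower-order terms decide which risk certificate is best. Foong et al. (2021) found experimentally that optimised PAC-Bayes bounds keep up with the Chernoff test set bound but lose to the binomial tail bound. They also gave a reason. No comparator in the generic theorem of Germain et al. (2009) beats the *conjectured PAC-Bayes-kl bound*, which is the Chernoff bound when the posterior equals the prior. Their Open Problem 2 asks for a PAC-Bayes bound that reaches the binomial tail, and they name other divergences as a case their analysis does not cover.

This leaves two questions. *First, is the obstruction due to the proof technique or to the KL divergence? Second, how much of the gap can a different divergence close?*

In Section 3, Theorem 4 gives an exact lower bound for every Rényi order, with no assumption on how a bound is proved. For KL it is the limit found by Foong et al., so that limit belongs to the divergence. For every larger order, the limit lies strictly between the binomial tail and Chernoff bounds whenever $0<k<N$ errors are observed (Corollary 1). Corollary 2 identifies the remaining gap as the factor $c_\alpha$. Open Problem 2 therefore has a negative answer for bounds of the usual form, but a positive answer up to the asymptotically optimal factor $e$ in $\delta$.

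The comparators that attain the limit must be tuned to the size of the divergence. In Section 4, Theorem 6 removes this tuning for small risks. For posteriors obtained by conditioning the prior, its right-hand side replaces the usual $+\log(2\sqrt N)$ by a *negative* term, $-\frac12\log(\mathrm{KL}+\log\frac1\delta)+O(1)$.

## 2 Background and Related Work

We consider classification with the zero-one loss and a sample $S\sim D^N$. The risk and empirical risk of a hypothesis $h$ are $R_D(h)$ and $R_S(h)$. Their averages under a posterior $Q$ are $\overline R_D(Q)$ and $\overline R_S(Q)$. The prior $P$ does not depend on $S$. All functions are assumed measurable.

For a random variable $W\ge0$ with $\mathbb EW=1$, define
$$K_1(W)=\mathbb E[W\log W],\qquad K_\alpha(W)=s\log\|W\|_\alpha\quad(1<\alpha\le\infty).$$
Throughout, $s=\alpha/(\alpha-1)$, with $s=1$ for $\alpha=\infty$. The Rényi divergence $K_\alpha(Q\|P)$ is $K_\alpha(\mathrm dQ/\mathrm dP)$, computed under $P$, or $\infty$ if $Q\not\ll P$. It is nondecreasing in $\alpha$, and $K_1=\mathrm{KL}$ (van Erven & Harremoës, 2014).

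Call $Q$ *flat* if $Q=P(\,\cdot\mid A)$ for a set $A$. Then $K_\alpha(Q\|P)=\log(1/P(A))$ for every $\alpha$. Examples are $Q=P$, point masses, and the posteriors of McAllester (1999).

Let $C_\beta(q,p)=-\log(1-p+pe^{-\beta})-\beta q$ be the comparator of Catoni (2007). It is convex, and $\mathbb E\,e^{NC_\beta(X/N,r)}=1$ for $X\sim\mathrm{Bin}(N,r)$. The convex function $\mathrm{kl}_+=\sup_{\beta\ge0}C_\beta$ equals the binary divergence $\mathrm{kl}(q,p)$ for $q<p$ and is zero otherwise.

**Test Set and Occam Bounds.** Write
$$F(k,p)=\Pr(\mathrm{Bin}(N,p)\le k),\qquad \overline e(k,\delta)=\sup\{p:F(k,p)\ge\delta\}.$$

**Theorem 1** (Binomial tail bound; Langford, 2002, 2005). *For a countable class, with probability at least $1-\delta$, every $h$ satisfies $R_D(h)\le\overline e(NR_S(h),\delta P(\{h\}))$.*

This is the Occam bound. When $P$ is a point mass, it is the test set bound. In both cases it reads $\overline e(k,e^{-L})$ with $L=\mathrm{KL}+\log(1/\delta)$. We measure any other bound $p$ against it by the *slack factor*
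$$e^{-L}/F(k,p).$$
This is the number by which $\delta$ must be divided to make the binomial tail bound equal to $p$.

Let $\overline\Phi$ be the standard normal upper tail, and put $H(t)=\overline\Phi(\sqrt{2t})$.

**Theorem 2** (Zubkov & Serov, 2013). *For $p\in(0,1)$ and integers $1\le j\le Np$,*
$$F(j-1,p)\le H\big(N\,\mathrm{kl}(j/N,p)\big)\le F(j,p).$$

**PAC-Bayes Bounds.** A *comparator* is a convex, lower semicontinuous $\Delta\colon[0,1]^2\to[0,\infty]$. For $\alpha>1$, set
$$\mathcal I_\Delta=\sup_{r\in[0,1]}\mathbb E_{X\sim\mathrm{Bin}(N,r)}\,\Delta(X/N,r)^s,\qquad 
\overline p_\Delta(q,L)=\sup\{p:\Delta(q,p)^s\le\mathcal I_\Delta e^L\}.$$

**Theorem 3** (Generic Rényi theorem; Bégin et al., 2016). *With probability at least $1-\delta$, all $Q$ satisfy*
$$\overline R_D(Q)\le\overline p_\Delta\big(\overline R_S(Q),\,K_\alpha(Q\|P)+\log\tfrac1\delta\big).$$

Indeed, Jensen's and Hölder's inequalities give $\Delta(\overline R_S(Q),\overline R_D(Q))^s\le e^{K_\alpha(Q\|P)}\,\mathbb E_P\Delta(R_S(h),R_D(h))^s$, and Markov's inequality bounds the last factor by $\mathcal I_\Delta/\delta$. This argument also covers $\alpha=\infty$.

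**What Is Known About Tightness?** The PAC-Bayes-kl bound states that $N\,\mathrm{kl}(\overline R_S(Q),\overline R_D(Q))\le\mathrm{KL}+\log(2\sqrt N/\delta)$ (Maurer, 2004). Foong et al. (2021, Theorem 4) show that the generic KL theorem cannot do better than delete the $2\sqrt N$. Hellström & Guedj (2024) extend this analysis to unbounded losses, still for KL and the same proof technique.

The explicit Rényi bounds of Bégin et al. (2016) and Alquier & Guedj (2018) depend polynomially on $e^{K_\alpha}/\delta$. Kuzborskij et al. (2024) use a divergence that can be smaller than KL. Guan et al. (2025) use Rényi and $f$-divergences to recover the kl form of the Occam bound in special cases. These works do not reach the binomial tail, which Wu & Seldin (2022) describe as not extending to PAC-Bayes.

We use several ideas from outside PAC-Bayes. Hinge moments and the constant $c_\alpha$ come from tail bounds for a single sum (Pinelis, 1999; Bentkus, 2004). The duality between hinge moments and Rényi balls is familiar from risk measures (Krokhmal, 2007). Section 4 adapts the inequality of Simes (1986) under positive dependence (Benjamini & Yekutieli, 2001; Blanchard & Roquain, 2008), which Blanchard et al. (2014) extend to continua of hypotheses and to Poisson processes. Blanchard & Fleuret (2007) connected multiple testing with generalisation bounds.

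## 3 Characterising the Limit for Every Rényi Order

Fix $N$. Call $b(q,L)$ an *additive bound* for a divergence $K$ if it is nondecreasing in $L$ and
$$\Pr\Big((\forall Q)\ \ \overline R_D(Q)\le b\big(\overline R_S(Q),\,K(Q\|P)+\log\tfrac1\delta\big)\Big)\ge1-\delta$$
for every classification problem, every prior, and every $\delta\in(0,1)$. The generic theorems for KL and for Rényi divergences produce additive bounds. The definition assumes neither convexity nor a particular proof.

A *configuration* is a random triple $(r,X,W)$ taking finitely many values, with
$$r\in[0,1],\qquad X\mid r\sim\mathrm{Bin}(N,r),\qquad W\ge0,\qquad\mathbb EW=1.$$
Here $r$ and $X$ model the risk and error count of a draw from the prior, and $W$ models the posterior density. The configuration *generates* the point $(\mathbb E[WX]/N,\ \mathbb E[Wr])$. Define
$$\underline p_\alpha(q,L)=\sup\{p:\ (q,p)\text{ is generated by a configuration with }K_\alpha(W)\le L\}.$$
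Lemma A.1 shows that $\underline p_1(q,L)=\sup\{p:N\,\mathrm{kl}(q,p)\le L\}$, which is the conjectured PAC-Bayes-kl bound.

A *hinge* is a comparator $(p-mq-u)_+$ with $m\ge0$ and $u\in\mathbb R$, or a positive multiple of one.

**Theorem 4.** *Let $\alpha\in[1,\infty]$, $q\in[0,1]$ and $L>0$.*

1. *Every additive bound for $K_\alpha$ satisfies $b(q,L)\ge\underline p_\alpha(q,L)$.*
2. *If $\alpha>1$, the infimum of $\overline p_\Delta(q,L)$ over hinges $\Delta$ equals $\underline p_\alpha(q,L)$.*

**Remark 1.** An additive bound for any divergence $K\le K_\infty$ is also additive for $K_\infty$. Hence $\underline p_\infty$ is a lower bound for all such divergences, whether or not they are Rényi.

The proof of Theorem 4 is at the end of this section. We first locate $\underline p_\alpha$.

**Corollary 1.** *For $\alpha>1$, $L>0$ and $1\le k\le N-1$,*
$$\overline e(k,e^{-L})<\underline p_\infty(k/N,L)\le\underline p_\alpha(k/N,L)<\underline p_1(k/N,L).$$
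*In particular, no additive bound for a divergence $K\le K_\infty$ relaxes to the binomial tail bound when $Q=P$.*

*Proof.* Take $r=\overline e(k,e^{-L})\in(0,1)$ and $W=e^L\mathbf 1[X\le k]$. Then $K_\infty(W)=L$, and the generated point is $(q',r)$ with $q'<k/N$. Mixing it with $(1,1)$ (Lemma A.1) gives a point $(k/N,p)$ with $p>r$. This is the first inequality. The second follows from $K_\alpha\le K_\infty$.

For the third, let $q=k/N$ and $p=\underline p_1(q,L)$. Choose $\beta>0$ with $NC_\beta(q,p)=L$. Let $T\le NC_\beta$ be the tangent plane of $NC_\beta$ at $(q,p)$, and take the hinge $\Delta=(1+(T-L)/s)_+$. Then $\Delta^s\le e^{T-L}$, with equality only where $T=L$. For each $r$,
$$\mathbb E\,\Delta(X/N,r)^s\le e^{-L}\,\mathbb E\,e^{T(X/N,r)}\le e^{-L}.$$
Equality throughout would require both $T=L$ almost surely and $\mathbb Ee^T=1$, which is impossible. By continuity in $r$, we get $\mathcal I_\Delta<e^{-L}$. Since $\Delta(q,p)=1$ and $T$ is strictly increasing in its second argument, $\overline p_\Delta(q,L)<p$. Theorem 4 gives $\underline p_\alpha\le\overline p_\Delta$. ∎

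As a numerical illustration, take $Q=P$, $\delta=0.1$ and one error on 18 points. This is the number of points reserved for the bound in the best $N=30$ experiments of Foong et al.

| Binomial tail | $\underline p_\infty$ | Chernoff ($\underline p_1$) | PAC-Bayes-kl |
|---|---|---|---|
| 0.199 | 0.214 | 0.244 | 0.347 |

The value $0.214$ is given by the hinge $(12.6p-18q-1.024)_+$, for which $\mathcal I_\Delta\approx0.0675$. It is matched from below by mixing the configurations $r=\overline e(j,0.1)$, $W=10\cdot\mathbf 1[X\le j]$ for $j=1,2$.

The best hinge depends on $q$, which is unknown before sampling. The next result gives one comparator for all $q$. For $\alpha>1$, define
$$c_\alpha=\Gamma(s+1)(e/s)^s,\qquad u_\alpha(L)=\inf\{t\ge0:H(t)\le e^{s-L}/c_\alpha\},\qquad\kappa_\alpha(L)=u_\alpha(L)+s.$$
The estimate $H(t)\sim e^{-t}/\sqrt{4\pi t}$ gives
$$\kappa_\alpha(L)=L-\tfrac12\log(4\pi L)+\log c_\alpha+o(1)\qquad(L\to\infty).\tag{1}$$

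**Theorem 5.** *Fix $\alpha>1$ and $L>0$. Let $u=u_\alpha(L)$ and $\Delta(q,p)=\big(N\,\mathrm{kl}_+(q+\frac1N,p)-u\big)_+$. Then, for every $q$,*
$$N\,\mathrm{kl}_+\big(q+\tfrac1N,\ \overline p_\Delta(q,L)\big)\le\kappa_\alpha(L).\tag{2}$$
*If $u>0$, then for every integer $0\le k<N$,*
$$\overline p_\Delta(k/N,L)\le\overline e\Big(k+1,\ \frac{e^{-L}}{c_\alpha\sqrt{1+s/u}}\Big).\tag{3}$$

*Proof.* Let $Y=N\,\mathrm{kl}_+((X+1)/N,r)$ with $X\sim\mathrm{Bin}(N,r)$. If $r\in\{0,1\}$, then $Y=0$. Otherwise, for $t>0$, the event $\{Y\ge t\}$ is empty or equals $\{X\le j-1\}$ for some $1\le j<Nr$ with $N\,\mathrm{kl}(j/N,r)\ge t$. Theorem 2 therefore gives $\Pr(Y\ge t)\le H(t)$.

Lemma A.2 now yields $\mathcal I_\Delta\le s^se^{-L}$. So $\Delta(q,p)^s\le\mathcal I_\Delta e^L$ implies $\Delta(q,p)\le s$, which is (2).

Let $p=\overline p_\Delta(k/N,L)$. If $p>(k+1)/N$, then (2) and Theorem 2 give $F(k+1,p)\ge H(\kappa_\alpha(L))$. Otherwise $F(k+1,p)\ge1/2$, and the same inequality holds. The second part of Lemma A.2 gives (3). ∎

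A learner who fixes a divergence budget in advance can therefore use the binomial tail bound on every dataset, at the price of one extra error and a factor close to $c_\alpha$. No additive bound has a smaller asymptotic factor:

**Corollary 2.** *Let $\alpha>1$, and let $k=k_N$ satisfy $\sigma^2:=k(N-k)/N\to\infty$. Let $\Lambda_N(L)$ be the slack factor of $\underline p_\alpha(k/N,L)$. Then*
$$\lim_{L\to\infty}\liminf_{N\to\infty}\Lambda_N(L)=\lim_{L\to\infty}\limsup_{N\to\infty}\Lambda_N(L)=c_\alpha.$$

The proof is in Appendix B. For $\alpha=1$, the slack factor tends instead to $e^{-L}/H(L)\sim\sqrt{4\pi L}$. So the gap to the binomial tail is bounded for every order above one, and unbounded for KL.

Allowing an arbitrary dependence on $\delta$ does not make Theorem 1 exactly reachable either. The following is proved in Appendix C.

**Proposition 1.** *Fix $\alpha\in[1,\infty]$ and $\delta\in(0,1)$, and let $N$ be large enough. Suppose $b(q,K)$ is nondecreasing in $q$, and that for all $k$,*
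$$b(k/N,0)\le\overline e(k,\delta),\qquad b(k/N,\log2)\le\overline e(k,\delta/2).$$
*Then there is a problem on which, with probability greater than $\delta$, some $Q$ has $\overline R_D(Q)>b(\overline R_S(Q),K_\alpha(Q\|P))$.*

*Proof of Theorem 4.* We first realise every configuration as a learning problem. We then use duality to find a matching hinge.

**Realising a configuration.** Let $(r,X,W)$ generate $(q,p)$, with $K_\alpha(W)\le L'<L$. Replacing $W$ by $\mathbb E[W\mid r,X]$ preserves $(q,p)$ and does not increase $K_\alpha$. So we may assume $W=w(r,X)$.

Let inputs be uniform on $\{1,\dots,n\}$, let every label be $0$, and take the class $\{0,1\}^n$. To draw $h$ from the prior, draw $r$ and then independent bits $h(x)\sim\mathrm{Bernoulli}(r)$.

With probability at least $1-N^2/n$, the sampled inputs are distinct. On this event, $(r,NR_S(h))$ has the law of $(r,X)$ under the prior. Reweight the joint law of $(r,h)$ by $w(r,NR_S(h))$, and let $Q$ be the marginal of $h$. Then $\overline R_S(Q)=q$, and Jensen's inequality gives $K_\alpha(Q\|P)\le L'$.

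Given $r$, the bits at unsampled inputs are independent of those at sampled inputs. Each of them therefore has mean $\mathbb E[Wr]=p$ under $Q$. Hence $\overline R_D(Q)\ge(1-N/n)p$.

Set $\delta=e^{L'-L}<1$, and take $n$ large enough that $1-N^2/n>\delta$. The event of distinct inputs then intersects the event on which $b$ holds, so $b(q,L)\ge(1-N/n)p$. Letting $n\to\infty$ gives $b(q,L)\ge\underline p_\alpha(q,L')$. Part 1 follows on letting $L'\uparrow L$, by Lemma A.1(c).

**A supporting line.** By Theorem 3 and Part 1, every hinge has $\overline p_\Delta\ge\underline p_\alpha$. For the converse, first suppose $0<q<1$. By Lemma A.1(a), the function $\underline p_\alpha(\cdot,L)$ has a supergradient $m\ge0$ at $q$. Put $Y=r-mX/N$ and $\gamma=e^{L/s}>1$. Every configuration with $\|W\|_\alpha\le\gamma$ then satisfies
$$\mathbb E[WY]\le\underline p_\alpha(q,L)-mq.\tag{4}$$

**Duality.** Fix a finitely supported law $\nu$ for $r$, and define
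$$f(\nu,u)=u+\gamma\big(\mathbb E_\nu(Y-u)_+^s\big)^{1/s}.$$
By the equality case of Hölder's inequality,
$$f(\nu,u)=\max_{W\ge0,\ \|W\|_\alpha\le\gamma}\ \big\{\mathbb E[WY]+u(1-\mathbb EW)\big\}.$$
The set of such $W=w(r,X)$ is convex and compact. The minimax theorem (Sion, 1958) lets us exchange $\inf_u$ and $\max_W$, and the infimum over $u$ enforces $\mathbb EW=1$. By (4),
$$\inf_uf(\nu,u)\le\underline p_\alpha(q,L)-mq\qquad\text{for every }\nu.$$

The function $f$ is concave in $\nu$, convex in $u$, and continuous in each (for $\nu$, in total variation). Since $-m\le Y\le1$ and $\gamma>1$, we have $f(\nu,u)>1=f(\nu,1)$ for all $u$ outside a compact interval that does not depend on $\nu$. A second application of the minimax theorem gives a single $u$ with
$$\sup_\nu f(\nu,u)\le\underline p_\alpha(q,L)-mq.$$

**Conclusion.** For the hinge $\Delta(q',p')=(p'-mq'-u)_+$, the left side is $u+\gamma\,\mathcal I_\Delta^{1/s}$. Therefore
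$$\overline p_\Delta(q,L)\le mq+u+\gamma\,\mathcal I_\Delta^{1/s}\le\underline p_\alpha(q,L).$$
The case $q=1$ is trivial. For $q=0$, hinge bounds are nondecreasing in $q$, so their infimum is at most $\underline p_1(q',L)$ for every $q'>0$. This tends to $1-e^{-L/N}=\underline p_\alpha(0,L)$ as $q'\downarrow0$. ∎

## 4 Reaching the Limit Without a Divergence Budget

Theorem 5 fixes $L$ in advance. Within Theorem 3, this cannot be avoided.

**Remark 2.** Fix $C\ge1$. Suppose a comparator with $0<\mathcal I_\Delta<\infty$ satisfies $\overline p_\Delta(k/N,L)\le\overline e(k+1,e^{-L}/C)$ for all $k<N$ and $L>0$. Whenever $F(k+1,p)<1/C$, this forces
$$\Delta(k/N,p)^s\ge\frac{\mathcal I_\Delta}{C\,F(k+1,p)}.$$
Put $U=F(X+1,p)$ with $X\sim\mathrm{Bin}(N,p)$. Averaging gives $\mathbb E\big[U^{-1}\mathbf 1[U<1/C]\big]\le C$. As $Np(1-p)\to\infty$, the variable $U$ becomes uniform, and this expectation diverges by Fatou's lemma. So no such comparator exists for large $N$.

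We therefore replace Markov's inequality by an argument that uses the dependence between hypotheses. Define the Poisson analogue of $\mathrm{kl}_+$,
$$d(x,y)=\sup_{\beta\ge0}\{(1-e^{-\beta})y-\beta x\}.$$
It is convex, equals $y-x+x\log(x/y)$ for $0<x<y$, and is zero for $y\le x$. For $q<p$, integrating the derivatives in $p$ gives
$$(1-p)\,N\,\mathrm{kl}(q,p)\le d(Nq,Np)\le N\,\mathrm{kl}(q,p).$$

**Theorem 6.** *Fix $M>0$ and let $\theta=\Pr(\mathrm{Poisson}(M)\le N)$. With probability at least $1-\delta$ over $S\sim D^N$, simultaneously for all $Q$ and all $\alpha\in(1,\infty]$,*
$$d\big(N\overline R_S(Q)+1,\ M\overline R_D(Q)\big)\le\kappa_\alpha\Big(K_\alpha(Q\|P)+\log\frac1{\theta\delta}\Big).$$

For $M=N$, the Poisson limit of Theorem 2 gives $\theta\ge1/2$. For a flat posterior and $L=\mathrm{KL}+\log(1/\delta)$, the right side is then at most $\kappa_\infty(L+\log2)$. By (1), this is $L-\frac12\log L+O(1)$. The conjectured PAC-Bayes-kl bound has right side $L$.

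**Corollary 3.** *Let $\alpha>1$, $t>1$ and $M=N-t\sqrt N$, with $N>t^2$. Let $k\to\infty$ and $k/N\to0$. The slack factor $\Lambda'_N(L)$ of the additive bound given by Theorem 6 satisfies*
$$\limsup_{L\to\infty}\,\limsup_{N\to\infty}\Lambda'_N(L)\le\frac{c_\alpha}{1-t^{-2}}.$$

The proof is in Appendix B. Since $t$ can be any constant, the lower bound of Corollary 2 is sharp for small risks, even when the divergence is not known in advance.

*Proof of Theorem 6.* Let $\varepsilon=\theta\delta$. For a finite sample $T$ of any size, let $k_h(T)$ be the number of errors of $h$. Let $G_h$ be the distribution function of $\mathrm{Poisson}(MR_D(h))$, and define
$$\pi_h(T)=G_h(k_h(T))>0,\qquad\rho(T)=\sup\big\{t\in[0,1]:P(\{h:\pi_h(T)\le\varepsilon t\})\ge t\big\}.$$
By monotonicity, the supremum is attained. Adding a point to $T$ cannot decrease any $\pi_h$, so it cannot increase $\rho$.

**A sample of Poisson size.** Let $T$ consist of $\mathrm{Poisson}(M)$ independent draws from $D$. With the convention $0/0=0$,
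$$\mathbf 1[\rho>0]\le\int\frac{\mathbf 1[\pi_h\le\varepsilon\rho]}{\rho}\,\mathrm dP(h).\tag{5}$$
Fix $h$. If $R_D(h)=0$, then $\pi_h=1$ and the integrand vanishes. Otherwise, the points misclassified by $h$ are the first $k_h$ terms of an i.i.d. sequence drawn from $D(\,\cdot\mid h\text{ errs})$. The count $k_h\sim\mathrm{Poisson}(MR_D(h))$, this sequence, and the correctly classified points are independent.

Condition on the sequence and on the correctly classified points. Then $\rho$ is a nonincreasing function $\rho_k$ of $k=k_h$. Since $\varepsilon<1$, only finitely many $k$ satisfy $G_h(k)\le\varepsilon\rho_k$. If there are none, the integrand vanishes. If $j$ is the largest, the integrand has conditional expectation at most
$$\sum_{k\le j}\frac{\Pr(k_h=k)}{\rho_k}\le\frac{G_h(j)}{\rho_j}\le\varepsilon.$$
Taking expectations in (5) gives $\Pr(\rho(T)>0)\le\varepsilon$.

**A sample of size $N$.** The probability that $\rho>0$ on $n$ independent draws is nonincreasing in $n$. Hence
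$$\theta\,\Pr(\rho(S)>0)\le\Pr(\rho(T)>0)\le\theta\delta.$$
So $\rho(S)=0$ with probability at least $1-\delta$. On this event,
$$P(\{h:\pi_h(S)\le v\})\le v/\varepsilon\qquad\text{for all }v>0.\tag{6}$$

**Conclusion.** Let $Y_h=d(k_h(S)+1,MR_D(h))$. Apply Theorem 2 with $n$ trials and success probability $MR_D(h)/n$, and let $n\to\infty$. This shows that $\pi_h(S)\le H(Y_h)$ whenever $Y_h>0$. By (6),
$$P(\{h:Y_h\ge t\})\le H(t)/\varepsilon\qquad\text{for all }t>0.$$
Now choose any $\alpha>1$ and any $Q$ with $K=K_\alpha(Q\|P)<\infty$. Put $L=K+\log(1/\varepsilon)$ and $u=u_\alpha(L)$. Lemma A.2 gives $\mathbb E_P(Y_h-u)_+^s\le s^se^{-K}$. By Jensen's and Hölder's inequalities,
$$d\big(N\overline R_S(Q)+1,M\overline R_D(Q)\big)\le\mathbb E_QY_h\le u+e^{K/s}\big(\mathbb E_P(Y_h-u)_+^s\big)^{1/s}\le u+s.\qquad∎$$

## 5 Conclusions, Open Problems, and Limitations

The lower bound of Foong et al. is the $\alpha=1$ member of a family of limits that apply to all additive bounds. Every larger order improves on it and reaches the binomial tail up to the asymptotic factor $c_\alpha$. No divergence below $K_\infty$ can reduce that factor beyond $e$. Two questions remain.

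**Open Problem 1.** Does Theorem 6 hold with $N\,\mathrm{kl}_+$ in place of its Poisson analogue, at the cost of a constant factor in $\delta$?

**Open Problem 2.** For bounds with an arbitrary dependence on $\delta$, what is the smallest slack factor at a given $\delta$? Proposition 1 rules out matching the test set and Occam bounds together. We have not ruled out matching the test set bound alone.

**Limitations.** We treat the zero-one loss and i.i.d. data. Theorem 4 is exact for every $N$, but the sharpness of $c_\alpha$ is asymptotic. The closed forms in Theorems 5 and 6 charge one extra error, so on very small samples a numerically tuned hinge is preferable. Finally, the gain over KL requires a posterior that is close to flat. For a Gaussian posterior with the same covariance as the prior, $K_\alpha=\alpha\,\mathrm{KL}$, and the larger divergence can outweigh the gain.

## Appendix A Lemmas for Theorems 4–6

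**Lemma A.1.** *Let $\alpha\in[1,\infty]$ and $L>0$.*

*(a) The points generated with $K_\alpha(W)\le L$ form a convex set containing the diagonal. The function $\underline p_\alpha(\cdot,L)$ is concave and nondecreasing.*

*(b) $\underline p_\alpha(q,L)\le\underline p_1(q,L)=\sup\{p:N\,\mathrm{kl}(q,p)\le L\}$, and $\underline p_\alpha(0,L)=1-e^{-L/N}$.*

*(c) $\underline p_\alpha(q,L)=\sup_{0<L'<L}\underline p_\alpha(q,L')$.*

*Proof.* (a) Taking $W=1$ and a constant $r$ generates the diagonal. Choosing between two configurations with an independent coin gives a configuration. It averages their points, and its divergence is at most the larger of the two. So $\underline p_\alpha(\cdot,L)$ is concave. It takes its maximum value $1$ at $q=1$, so it is nondecreasing.

(b) The first inequality follows from $K_1\le K_\alpha$. If a configuration generates $(q,p)$, then Jensen's inequality and change of measure give
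$$NC_\beta(q,p)\le\mathbb E[W\,NC_\beta(X/N,r)]\le K_1(W)+\log\mathbb E\,e^{NC_\beta(X/N,r)}=K_1(W).$$
Hence $N\,\mathrm{kl}_+(q,p)\le K_1(W)$. Conversely, for $q<p<1$, take $r=p$ and let $W$ be the likelihood ratio of $\mathrm{Bin}(N,q)$ to $\mathrm{Bin}(N,p)$. This generates $(q,p)$ with $K_1(W)=N\,\mathrm{kl}(q,p)$. When $q=0$, this $W$ is a multiple of an indicator, so all its Rényi divergences agree.

(c) For $q\in\{0,1\}$, use the explicit values. Otherwise, let a configuration with $K_\alpha(W)\le L$ generate $(q,p)$. By convexity, $W_\eta=(1-\eta)W+\eta$ has $K_\alpha(W_\eta)<L$ for $0<\eta<1$. Its point tends to $(q,p)$ as $\eta\downarrow0$. Mixing with $(0,0)$ or $(1,1)$, with a weight that tends to zero, restores the first coordinate to $q$. ∎

**Lemma A.2.** *Let $\alpha>1$ and $u=u_\alpha(L)$. If $\Pr(Y\ge t)\le AH(t)$ for all $t>0$, then $\mathbb E(Y-u)_+^s\le As^se^{-L}$. Moreover, if $u>0$, then*
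$$H(\kappa_\alpha(L))\ge\frac{e^{-L}}{c_\alpha\sqrt{1+s/u}}.$$

*Proof.* With $z=\sqrt{2t}>0$,
$$\sqrt{2\pi}\,e^tH(t)=\int_0^\infty e^{-zx-x^2/2}\,\mathrm dx=\frac1z\int_0^\infty e^{-y-y^2/(2z^2)}\,\mathrm dy.$$
So $e^tH(t)$ is decreasing, and $\sqrt t\,e^tH(t)$ is increasing. The first fact gives
$$\mathbb E(Y-u)_+^s\le A\int_0^\infty st^{s-1}H(u+t)\,\mathrm dt\le A\,\Gamma(s+1)H(u)\le As^se^{-L}.$$
The second gives $H(u+s)\ge e^{-s}\sqrt{u/(u+s)}\,H(u)$. Finally, $H(u)=e^{s-L}/c_\alpha$ when $u>0$. ∎

## Appendix B Proofs of Corollaries 2 and 3

Since $\sigma^2\le\min(k,N-k)$ and $\sigma\to\infty$, for each fixed $z>0$ we have
$$F\Big(k,\frac{k+z\sigma}N\Big)\to\overline\Phi(z),\qquad N\,\mathrm{kl}\Big(\frac{k+1}N,\frac{k+z\sigma}N\Big)\to\frac{z^2}2.\tag{7}$$
The first limit is the central limit theorem. The second follows from $\mathrm{kl}(a,p)=\int_a^p\frac{x-a}{x(1-x)}\,\mathrm dx$.

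**Upper bound in Corollary 2.** Theorem 4, (2) and (7) give
$$N\underline p_\alpha(k/N,L)\le k+\big(\sqrt{2\kappa_\alpha(L)}+o(1)\big)\sigma.$$
Hence $\limsup_N\Lambda_N(L)\le e^{-L}/H(\kappa_\alpha(L))$. By Lemma A.2, this is at most $c_\alpha\sqrt{1+s/u_\alpha(L)}$, which tends to $c_\alpha$.

**Lower bound in Corollary 2.** Let $Z$ be standard normal and $a\ge1$. Given $Z>a$, the variable $a(Z-a)$ has density proportional to $e^{-y-y^2/(2a^2)}$ on $y>0$. Its $j$th moment $m_j$ therefore tends to $\Gamma(j+1)$ as $a\to\infty$, for every real $j\ge0$. Define
$$w(x)=\frac{\mathbf 1[x>a]\,(a(x-a))^{s-1}}{\overline\Phi(a)\,m_{s-1}},\qquad J_a=K_\alpha(w(Z)),\qquad z_a=\mathbb E[Zw(Z)].$$
Then $\mathbb Ew(Z)=1$. Using $\alpha(s-1)=s$, or directly when $s=1$, we find as $a\to\infty$ that
$$e^{J_a}=\frac{m_s^{\,s-1}}{\overline\Phi(a)\,m_{s-1}^{\,s}}\sim\frac{e^s}{c_\alpha\overline\Phi(a)},\qquad z_a=a+\frac{m_s}{a\,m_{s-1}}=a+\frac{s+o(1)}a.$$
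It follows that $\overline\Phi(z_a)\sim e^{-s}\overline\Phi(a)$, and so
$$e^{-J_a}/\overline\Phi(z_a)\to c_\alpha.\tag{8}$$

For large $L$, continuity lets us choose $a$ with $J_a=L-1/L$. Then $a\to\infty$ as $L\to\infty$. Fix $0<z<z_a$, and take the configuration
$$r=\frac{k+z\sigma}N,\qquad Z_N=\frac{Nr-X}{\sqrt{Nr(1-r)}},\qquad W=\frac{w(Z_N)}{\mathbb Ew(Z_N)}.$$
The variable $Z_N$ converges to $Z$ in distribution, with every moment bounded. The function $w$ has polynomial growth and at most one discontinuity. Thus
$$K_\alpha(W)\to J_a<L,\qquad \mathbb E[WX]=k+(z-z_a+o(1))\sigma.$$
For large $N$, we have $\mathbb E[WX]<k$, so Lemma A.1(a) gives $\underline p_\alpha(k/N,L)\ge r$. Using (7) and letting $z\uparrow z_a$,
$$\liminf_N\Lambda_N(L)\ge e^{-L}/\overline\Phi(z_a).$$
By (8), the right side tends to $c_\alpha$. ∎

**Corollary 3.** Chebyshev's inequality gives $\theta\ge1-t^{-2}$. Put $\kappa=\kappa_\alpha(L-\log(1-t^{-2}))$. The bound $p$ from Theorem 6 satisfies $d(k+1,Mp)\le\kappa$. Since $d(k+1,k+z\sqrt k)\to z^2/2$ for fixed $z>0$,
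$$Mp\le k+(\sqrt{2\kappa}+o(1))\sqrt k.$$
Now $N/M=1+O(N^{-1/2})$, and $k/N\to0$ implies both $k/\sqrt N=o(\sqrt k)$ and $\sigma\sim\sqrt k$. Therefore $Np\le k+(\sqrt{2\kappa}+o(1))\sigma$. By (7), $\limsup_N\Lambda'_N(L)\le e^{-L}/H(\kappa)$, and Lemma A.2 completes the proof. ∎

## Appendix C Proof of Proposition 1

Let $x$ be uniform on $\{0,1\}^2$, let the label be $0$, and put the uniform prior on $h_1(x)=x_1$ and $h_2(x)=x_2$. Every posterior has risk $1/2$. The error counts $k_1,k_2$ are independent $\mathrm{Bin}(N,1/2)$ variables.

The bound fails at the point mass on $h_i$ if $F(k_i,1/2)<\delta/2$. It fails at $Q=P$ if $F(\lceil(k_1+k_2)/2\rceil,1/2)<\delta$. Define $z<z'$ by $\overline\Phi(z)=\delta$ and $\overline\Phi(z')=\delta/2$. By the central limit theorem, the probability of the union of these events tends to
$$\Pr\big(\max(Z_1,Z_2)>z'\ \text{ or }\ (Z_1+Z_2)/2>z\big),$$
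where $Z_1,Z_2$ are independent standard normal variables.

The first event has probability $\delta-\delta^2/4$. The part of the second event outside the first is a triangle. It contains the square $(z,z']^2$, which has probability $\delta^2/4$, together with a further region of positive area. The limit therefore exceeds $\delta$. ∎
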